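# On the choice of the complementarity term in penalty methods for problems with equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani and Martínez measure the infeasibility of a mathematical program with equilibrium constraints (MPEC) by a sum of squares plus a complementarity term $(\sum_i (w_iz_i)^r)^p$. Their feasibility theorem treats all $r,p\ge1$ with $p+r>2$ alike. We show that the exponents matter for optimality when this measure is used as a penalty. We assume that the follower solves a strongly monotone variational inequality on a fixed set, and that its operator has a surjective derivative with respect to the leader's variable. If the set is a full-dimensional polytope described by its facets, then feasible limits of the penalty method are Clarke stationary for the leader, for all such data, if and only if the polytope is simple or $r=1<p$. In particular, the usual sum of squares can fail on every nonsimple polytope. The guarantee for $r=1<p$ holds for arbitrary affine constraints and for convex constraints of constant rank, without unique multipliers or strict complementarity. For $r>1$, an example with one redundant constraint shows that even local minimizers of the penalty function can converge to a nonstationary point.

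**Keywords.** Mathematical programming with equilibrium constraints, penalty methods, reformulation, degeneracy, Clarke stationarity.

**AMS:** 90C33, 90C30, 49J52

## 1 Introduction

Let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R$ and $F:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$ be of class $C^1$, and let $X\subset\mathbb R^n$ be closed and convex. We study the MPEC that minimizes $f(x,y)$ under the constraints

$$x\in X, \tag{1}$$

$$L\equiv F(x,y)+T\lambda+\nabla s(y)z=0,\qquad t(y)=0, \tag{2}$$

$$s(y)+w=0,\quad w\ge0,\quad z\ge0,\quad w_iz_i=0,\ \ i=1,\dots,q. \tag{3}$$

Here $t:\mathbb R^m\to\mathbb R^\ell$ is affine, $T=\nabla t$, the functions $s_1,\dots,s_q$ are convex and of class $C^2$, and $C=\{y\mid t(y)=0,\ s(y)\le0\}$ is nonempty. Throughout the paper the partial Jacobians of $F$ satisfy:

**(A1)** There is $\gamma>0$ such that $\langle h,F'_y(x,y)h\rangle\ge\gamma\|h\|^2$ for all $x,y,h$.

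**(A2)** $F'_x(x,y)$ has rank $m$ for all $x,y$.

Assumption (A2) is the ample parameterization of [10]. The matrix $F_y'$ need not be symmetric.

The constraints (2,3) form the Karush-Kuhn-Tucker (KKT) system of the follower's variational inequality $0\in F(x,y)+N_C(y)$, where $N_C$ denotes the normal cone. By (A1), this inequality has a unique solution $Y(x)$, which is locally Lipschitz in $x$. So the leader's problem is

$$\text{Minimize }\ \varphi(x)\equiv f(x,Y(x))\quad\text{subject to }x\in X. \tag{4}$$

We call $x^*\in X$ *stationary for the leader* if $0\in\partial\varphi(x^*)+N_X(x^*)$, where $\partial$ is Clarke's generalized gradient [8]. This notion depends on $C$ but not on the functions that describe it.

Write $\zeta=(x,y,\lambda,z,w)$ and $\Omega=\{\zeta\mid x\in X,\ z\ge0,\ w\ge0\}$. Following [2, 20], Andreani and Martínez [4] considered, for $r,p\ge1$,

$$\Psi(\zeta)=\|L\|^2+\|t(y)\|^2+\|s(y)+w\|^2+\theta^p,\qquad \theta=\sum_{i=1}^q(w_iz_i)^r. \tag{5}$$

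In our setting, their Theorem 1 and its first remark say that, if $p+r>2$, every point of $\Omega$ that is stationary for $\Psi$ with respect to $(y,\lambda,z,w)$ is feasible. The customary choice is $r=2$, $p=1$. The associated penalty method solves, for $\rho\to\infty$, the subproblems

$$\text{Minimize }\ P_\rho(\zeta)\equiv f(x,y)+\frac\rho2\Psi(\zeta)\quad\text{subject to }\zeta\in\Omega. \tag{6}$$

All these exponents lead to feasible points. We ask which of them lead to points that are stationary for the leader. For a full-dimensional polytope described by its facets we obtain a complete answer: all of them if the polytope is simple, and exactly those with $r=1<p$ if it is not.

The existing theory does not see this difference. Penalty and augmented Lagrangian methods are known to produce C-stationary points of (1,2,3), in the sense of [23], under the MPEC linear independence condition [13, 14] and under weaker qualifications [3]. The smoothing method of [11] assumes that the follower's active gradients are linearly independent. Bai, Zeng and Zhang [7] obtain C- and M-stationarity for gap-function penalties under the MPEC Mangasarian-Fromovitz condition, which fails here whenever the follower has more than one multiplier [12]. It is also known that solutions and stationarity conditions may change when multipliers become variables [1, 9]. The nonstationary limits constructed below are all C-stationary, so a C-stationarity theorem cannot exclude them.

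Problem (4) is attacked directly by the implicit programming approach [21] and, when $F$ is a gradient, by methods built on the follower's value function [6, 16, 17]. Those methods solve follower problems, at least approximately, as they proceed. Our positive result gives stationarity for (4) from the explicit smooth function $P_\rho$ alone, with a degenerate follower. Its proof represents multipliers as difference quotients, an idea that also appears in [7, 17]. The new observation is that, for $r=1<p$, the optimality conditions for the bounds in (6) supply two points of the graph of $N_C$ from which to form the quotient. Penalization of the gap, which $\langle w,z\rangle$ represents for polyhedra, was studied in [18].

Section 2 contains the positive results. Section 3 contains the counterexamples and the classification of the exponents. Section 4 draws conclusions.

## 2 Limits that are stationary

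A feasible point $\zeta^*$ of (1,2,3) will be called a *penalty limit* if there are $\rho_k\to\infty$ and $\zeta^k\in\Omega$ such that

$$\zeta^k\to\zeta^*,\qquad \operatorname{dist}\big(-\nabla P_{\rho_k}(\zeta^k),\,N_\Omega(\zeta^k)\big)\to0. \tag{7}$$

No rate is imposed on the error. If $p+r>2$, feasibility follows from (7): divide by $\rho_k$ and apply the theorem of [4] quoted above.

Given a feasible $\zeta^*$, we have $y^*=Y(x^*)$. We put

$$J=F'_y(x^*,y^*),\quad B=F'_x(x^*,y^*),\quad g^*=-F(x^*,y^*),\quad \mathcal I=\{i\mid s_i(y^*)=0\}.$$

Gradients of $f$ without arguments are taken at $(x^*,y^*)$. We will use the following condition.

**(Q)** There is no $(\nu,v)\ne0$ with all the following properties:

- $v_i=0$ for $i\notin\mathcal I$, and $T\nu+\nabla s(y^*)v=0$;
- along some sequence $y^k\to y^*$, we have $\nu_it_i(y^k)>0$ whenever $\nu_i\ne0$, and $v_is_i(y^k)>0$ whenever $v_i\neq0$.

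This is quasinormality of the equations $t=0$, $s_i=0$ $(i\in\mathcal I)$. It always holds when $s$ is affine, because the first property then gives $\langle\nu,t\rangle+\langle v,s\rangle\equiv0$. It also holds when every subfamily of the gradients of these equations has constant rank near $y^*$ [5].

The first lemma explains how two points of the graph of $N_C$ yield a generalized gradient of $\varphi$. It uses Robinson's normal map [22]. The limits in (8) are those that define the strict, or Thibault, derivative of $N_C$; see [15].

**Lemma 1.** *Assume that $\tau_k\downarrow0$ and that, for $j=1,2$, we have $g_j^k\in N_C(y_j^k)$ and $(y^k_j,g^k_j)\to(y^*,g^*)$. If*

$$\frac{y_1^k-y_2^k}{\tau_k}\to u,\qquad \frac{g_1^k-g_2^k}{\tau_k}\to-\nabla_yf-J^Tu, \tag{8}$$

*then $\nabla_xf+B^Tu\in\partial\varphi(x^*)$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $C$. It is nonexpansive and it is the gradient of a convex function. Hence its Jacobian, where it exists, is symmetric with eigenvalues in $[0,1]$. Let $\mathcal D$ be the compact set of limits of $\Pi'(\omega)$ as $\omega\to\omega^*\equiv y^*+g^*$.

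If $D$ is such a symmetric matrix and $M$ is positive definite, possibly nonsymmetric, then $I-D+MD$ is nonsingular. Indeed, multiplying $(I-D)h+MDh=0$ by $Dh$ gives $Dh=0$, and then $h=0$. Define $G(M,D)=D(I-D+MD)^{-1}$. The identity $(I-D+DM^T)D=D(I-D+M^TD)$ shows that

$$G(M,D)^T=G(M^T,D). \tag{9}$$

The map $R=(J^T+N_C)^{-1}$ is single-valued and Lipschitz on $\mathbb R^m$. The map $\Phi(\omega)=J^T\Pi(\omega)+\omega-\Pi(\omega)$ is Lipschitz, has the Lipschitz inverse $\pi\mapsto R(\pi)+\pi-J^TR(\pi)$, and satisfies $R\circ\Phi=\Pi$. If $\Pi'(\omega)=D$ exists, then $R$ is differentiable at $\Phi(\omega)$ with Jacobian $G(J^T,D)$. Such points $\Phi(\omega)$ fill $\mathbb R^m$ up to a null set.

By [8, Theorem 2.5.1], the generalized gradient of a locally Lipschitz function is the convex hull of the limits of its gradients, taken outside any prescribed null set. We apply this to $\psi=\langle e,R(\cdot)\rangle$, for an arbitrary $e\in\mathbb R^m$. The points $\pi_j^k=J^Ty_j^k+g_j^k$ tend to $\Phi(\omega^*)$ and satisfy $R(\pi^k_j)=y_j^k$ and $(\pi_1^k-\pi_2^k)/\tau_k\to-\nabla_yf$. So, in terms of Clarke's directional derivative,

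$$\langle e,u\rangle\le\psi^\circ(\Phi(\omega^*);-\nabla_yf)=\max_{D\in\mathcal D}\langle e,-G(J^T,D)\nabla_yf\rangle .$$

Since $e$ is arbitrary, (9) gives

$$u\in\operatorname{conv}\{-G(J,D)^T\nabla_yf\mid D\in\mathcal D\}. \tag{10}$$

Now fix $D\in\mathcal D$ and take $\omega^k\to\omega^*$ with $D_k=\Pi'(\omega^k)\to D$. By (A2) and the implicit function theorem, there are $x^k\to x^*$ such that $F(x^k,\Pi(\omega^k))=\Pi(\omega^k)-\omega^k$. Thus $Y(x^k)=\Pi(\omega^k)$. The locally Lipschitz function $\omega(x)=Y(x)-F(x,Y(x))$ satisfies $Y(x)=\Pi(\omega(x))$ and $\omega(x^k)=\omega^k$. If $J_k,B_k$ are the partial Jacobians of $F$ at $(x^k,Y(x^k))$, the increments at $x^k$ obey

$$\Delta Y=D_k\Delta\omega+o(\|\Delta x\|),\qquad \Delta\omega=(I-J_k)\Delta Y-B_k\Delta x+o(\|\Delta x\|).$$

Hence $Y'(x^k)$ exists and equals $-G(J_k,D_k)B_k$. Passing to the limit in $\nabla\varphi(x^k)$, we get $\nabla_xf-B^TG(J,D)^T\nabla_yf\in\partial\varphi(x^*)$. The result follows from (10) and the convexity of $\partial\varphi(x^*)$. $\square$

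Quasinormality is known to imply error bounds [19]. We include the short proof of the version that we need.

**Lemma 2.** *Assume (Q) and let $S\subset\mathcal I$. Let $c(y)$ be the vector formed by $t(y)$, by $s_i(y)$ for $i\in S$, and by $\max\{s_i(y),0\}$ for $i\notin S$. Then $\operatorname{dist}(y,c^{-1}(0))=O(\|c(y)\|)$ for $y$ near $y^*$.*

*Proof.* Otherwise there are $y^k\to y^*$ with $d_k\equiv\operatorname{dist}(y^k,c^{-1}(0))>k\|c(y^k)\|$. Let $\hat y^k$ minimize $\|c(y)\|+\|y-y^k\|^2/(kd_k)$. Comparison with $y^k$ gives $\|\hat y^k-y^k\|<d_k$. So $c(\hat y^k)\ne0$ and $\hat y^k\to y^*$.

Put $(\nu^k,v^k)=c(\hat y^k)/\|c(\hat y^k)\|$. The optimality of $\hat y^k$ implies $\|T\nu^k+\nabla s(\hat y^k)v^k\|\le2/k$. Any cluster point of $(\nu^k,v^k)$, with the corresponding subsequence of $\hat y^k$, contradicts (Q). $\square$

Let us write (7) explicitly. With the convention $0^0=1$, define

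$$u^k=\rho_kL(\zeta^k),\quad \nu^k=\rho_kt(y^k),\quad v^k=\rho_k(s(y^k)+w^k),\quad a^k=\nabla s(y^k)^Tu^k,$$

$$\xi_i^k=\frac{pr}2\rho_k\,\theta_k^{p-1}(w_i^kz_i^k)^{r-1},\qquad H_k=F'_y(x^k,y^k)^T+\sum_iz_i^k\nabla^2s_i(y^k).$$

The matrices $H_k$ converge to a positive definite matrix $H$. Condition (7) provides $\alpha^k,\beta^k\in\mathbb R^q$ such that

$$\operatorname{dist}\big(-\nabla_xf(x^k,y^k)-F_x'(x^k,y^k)^Tu^k,\ N_X(x^k)\big)\to0, \tag{11}$$

$$\nabla_yf(x^k,y^k)+H_ku^k+T\nu^k+\nabla s(y^k)v^k\to0,\qquad T^Tu^k\to0, \tag{12}$$

$$a_i^k+\xi_i^kw_i^k-\alpha_i^k\to0,\qquad v_i^k+\xi_i^kz_i^k-\beta_i^k\to0, \tag{13}$$

$$\alpha^k\ge0,\quad\beta^k\ge0,\quad\langle\alpha^k,z^k\rangle=\langle\beta^k,w^k\rangle=0. \tag{14}$$

The next lemma holds for all exponents and expresses the C-stationarity of $\zeta^*$. Its sign argument is borrowed from the feasibility proof in [4].

**Lemma 3.** *If $\zeta^*$ is a penalty limit and (Q) holds, then $(u^k,\nu^k,v^k)$ is bounded. Every cluster point $(u,\nu,v)$ satisfies, with $a=\nabla s(y^*)^Tu$,*

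$$-\nabla_xf-B^Tu\in N_X(x^*), \tag{15}$$

$$\nabla_yf+Hu+T\nu+\nabla s(y^*)v=0,\qquad T^Tu=0, \tag{16}$$

$$z_i^*a_i=w_i^*v_i=0,\qquad a_iv_i\ge0,\qquad i=1,\dots,q. \tag{17}$$

*Proof.* Put $\tilde a_i^k=\alpha_i^k-\xi_i^kw_i^k$ and $\tilde v_i^k=\beta_i^k-\xi_i^kz_i^k$. By (13), these differ from $a^k_i$ and $v^k_i$ by $o(1)$. By (14),

$$\tilde a_i^k\tilde v_i^k=\alpha_i^k\beta_i^k+(\xi_i^k)^2w_i^kz_i^k\ge0,\qquad z_i^k\tilde a_i^k=w_i^k\tilde v_i^k .$$

Since $w_i^*z_i^*=0$, these relations give (17) at any cluster point. Relations (15,16) follow from (11,12).

Suppose that $\|(u^k,\nu^k,v^k)\|\to\infty$ along a subsequence, on which the normalized vectors converge to $(\bar u,\bar\nu,\bar v)$. The same reasoning shows that this vector satisfies (17), and (16) without the term $\nabla_yf$. Multiplying the first equation of (16) by $\bar u$, we obtain $\langle\bar u,H\bar u\rangle\le0$, so $\bar u=0$. Therefore $(\bar\nu,\bar v)\ne0$, $T\bar\nu+\nabla s(y^*)\bar v=0$, and $\bar v_i=0$ for $i\notin\mathcal I$.

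Let $k$ be large. If $\bar\nu_i\ne0$, then $\bar\nu_it_i(y^k)>0$. If $\bar v_i<0$, then $s_i(y^k)=v_i^k/\rho_k-w_i^k<0$. If $\bar v_i>0$, then $\beta_i^k>0$, so $w_i^k=0$ and $s_i(y^k)>0$. This contradicts (Q). $\square$

To go beyond C-stationarity, we must realize $(a,v)$ through two complementary pairs.

**Lemma 4.** *Let $\zeta^*$ be feasible, and assume (Q), (15) and (16). Suppose that there are $\tau_k\downarrow0$, points $(y^k,z^k,w^k)\to(y^*,z^*,w^*)$ and vectors $\hat z^k,\hat w^k$ such that $z^k,w^k,\hat z^k,\hat w^k\ge0$ and*

$$t(y^k)=o(\tau_k),\qquad s(y^k)+w^k=o(\tau_k), \tag{18}$$

$$\hat z^k=z^k+\tau_kv+o(\tau_k),\qquad \hat w^k=w^k+\tau_ka+o(\tau_k), \tag{19}$$

$$\langle\hat z^k,w^k\rangle=\langle z^k,\hat w^k\rangle=0. \tag{20}$$

*Then $x^*$ is stationary for the leader.*

*Proof.* Along a subsequence, the supports $S_1$ of $\hat z^k$ and $S_2$ of $z^k$ are constant. By (20), $w^k$ vanishes on $S_1$ and $\hat w^k$ vanishes on $S_2$. Both vectors tend to $-s(y^*)$, so $S_1,S_2\subset\mathcal I$. By (18), (19) and $T^Tu=0$,

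$$t(y^k-\tau_ku)=o(\tau_k),\qquad s(y^k-\tau_ku)+\hat w^k=o(\tau_k).$$

Lemma 2 then provides points of $C$,

$$y_1^k=y^k+o(\tau_k),\qquad y_2^k=y^k-\tau_ku+o(\tau_k),$$

such that $s_i(y_j^k)=0$ for $i\in S_j$. By the convexity of the constraints,

$$g_1^k\equiv T(\lambda^*+\tau_k\nu)+\nabla s(y_1^k)\hat z^k\in N_C(y_1^k),\qquad g_2^k\equiv T\lambda^*+\nabla s(y_2^k)z^k\in N_C(y_2^k).$$

Both vectors tend to $g^*$. Moreover, $(y_1^k-y_2^k)/\tau_k\to u$ and, by (16),

$$\frac{g_1^k-g_2^k}{\tau_k}\to T\nu+\nabla s(y^*)v+\sum_iz_i^*\nabla^2s_i(y^*)u=-\nabla_yf-J^Tu .$$

Lemma 1 and (15) finish the proof. $\square$

**Theorem 1.** *Suppose that, in addition to (A1) and (A2):*

*(i) $r=1$ and $p>1$;*

*(ii) $\zeta^*$ is a penalty limit;*

*(iii) (Q) holds at $y^*$, as it does whenever $s$ is affine.*

*Then $x^*$ is stationary for the leader.*

*Proof.* By Lemma 3, we may assume that $(u^k,\nu^k,v^k)\to(u,\nu,v)$. Since $r=1$, the numbers $\xi_i^k$ have a common value $\xi^k$. Since $p>1$,

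$$\xi^k/\rho_k=\tfrac p2\,\theta_k^{p-1}\to0. \tag{21}$$

*Case 1: $\xi^k$ is unbounded.* Pass to a subsequence with $\xi^k\uparrow\infty$ and put

$$\tau_k=1/\xi^k,\qquad \hat z^k=\tau_k\beta^k,\qquad \hat w^k=\tau_k\alpha^k.$$

Then (13) gives (19), and (14) gives (20). The residuals in (18) are $\nu^k/\rho_k$ and $v^k/\rho_k$, which are $o(\tau_k)$ by (21). So Lemma 4 applies.

*Case 2: $\xi^k$ is bounded.* By (13), $v_i\ge0$ if $z_i^*=0$, and $a_i\ge0$ if $w_i^*=0$. Take any $\tau_k\downarrow0$. The vectors $\hat z^k=z^*+\tau_kv$ and $\hat w^k=w^*+\tau_ka$ are nonnegative for large $k$. By (17), Lemma 4 applies with the constant sequence $(y^*,z^*,w^*)$. $\square$

**Remarks**

(i) Condition (Q) cannot be replaced by Slater's condition. Observe first that every local minimizer $\zeta^*$ of the MPEC is a penalty limit, for all exponents: minimize $P_\rho+\|\zeta-\zeta^*\|^2$ on a small closed neighborhood of $\zeta^*$ in $\Omega$. Now take

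$$X=\mathbb R^2,\quad F=y-x,\quad s=(y_2+y_1^2,\ y_2+2y_1^2),\quad f=x_1.$$

Feasible points with $z_1>0$ have $y=0$ and $x_1=0$. So $x=(0,1)$, $y=0$, $z=(\frac12,\frac12)$, $w=0$ is a local minimizer, although $\varphi(x)=x_1$ has no stationary point.

(ii) The theorem does not extend to constraints that depend on $x$, even affine ones. Take $X=\mathbb R$, $F=y-x-1$, $s=(y-x,\ y+x)$ and $f=x$. Then $x=y=0$, $z=(\frac12,\frac12)$, $w=0$ is a local minimizer of the MPEC, whereas $\varphi(x)=x$. This example and the previous one are instances of the phenomenon described in [9], and no choice of exponents removes it.

(iii) If (A2) fails, replace $x$, $F$ and $X$ by $(x,\pi)$, $F-\pi$ and $X\times\{0\}$. The subproblems (6) do not change. The conclusion then refers to the generalized gradient with respect to $(x,\pi)$, and may be weaker than stationarity for the original $\varphi$.

(iv) Theorem 1 also covers the augmented Lagrangian with bounded multiplier estimates and $\rho_k\to\infty$, if complementarity is imposed as the single equation $\langle w,z\rangle=0$ and the limit is feasible. In that case bounded terms are added to the quantities $u^k,\nu^k,v^k,\xi^k$ defined for $r=1$, $p=2$. The sign argument in Lemma 3 concerns only components that diverge, and $\xi^k$ is bounded below. The residuals in (18) remain $O(1/\rho_k)$, and $\xi^k/\rho_k\to0$. So the proofs are unchanged.

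For a nondegenerate follower the exponents play no role. This is to be expected from the known C-stationarity results, and we record it in the form needed later.

**Theorem 2.** *Let $r,p\ge1$, assume (A1) and (A2), and let $\zeta^*$ be a penalty limit. If the columns of $T$ and the gradients $\nabla s_i(y^*)$, $i\in\mathcal I$, are linearly independent, then $x^*$ is stationary for the leader.*

*Proof.* Condition (Q) holds, so Lemma 3 provides $(u,\nu,v)$. Write $a=a^+-a^-$ and $v=v^+-v^-$ in positive and negative parts. Choose $d$ with $T^Td=0$ and $\langle\nabla s_i(y^*),d\rangle=-a_i^-$ for $i\in\mathcal I$. For $\tau_k\downarrow 0$, define new sequences

$$y^k=y^*+\tau_kd,\qquad w^k=w^*-\tau_k\nabla s(y^*)^Td,\qquad \hat w^k=w^k+\tau_ka,$$

$$z^k=z^*+\tau_kv^-,\qquad \hat z^k=z^*+\tau_kv^+.$$

Relations (18,19) hold. If $i\notin\mathcal I$, then $z_i^k=\hat z_i^k=0$, and $w_i^k,\hat w_i^k>0$ for large $k$. If $i\in\mathcal I$, then $w_i^k=\tau_ka_i^-$ and $\hat w_i^k=\tau_ka_i^+$. So (20) follows from (17), and Lemma 4 applies. $\square$

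## 3 Limits that are not stationary

In this section there are no equations $t(y)=0$, and $s_i(y)=\langle A_i,y\rangle-b_i$ with $A_i\ne0$. We write $A$ for the matrix with rows $A_i^T$. The proof of Theorem 1 used $r=1$ to obtain a common step $\tau_k$, and $p>1$ to make the other residuals negligible with respect to that step. We now prove that both requirements are necessary at a degenerate vertex.

**Theorem 3.** *Suppose that:*

*(i) $r>1$ and $p\ge1$, or $r=p=1$;*

*(ii) $C=\{y\mid Ay\le b\}$ has nonempty interior;*

*(iii) more than $m$ constraints are active at a vertex $y^*$ of $C$, and no active row is a positive multiple of another.*

*Then there are a symmetric positive definite matrix $J$ and a nonempty open set of linear functions $f$ with the following property. For $X=\mathbb R^m$ and $F(x,y)=J(y-y^*)-x$, some sequence of exact KKT points of (6), with $\rho_k\to\infty$, converges to a feasible point with $x^*=0$, and $0\notin\partial\varphi(0)$.*

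*Proof.* After a translation, $y^*=0$. So $b_i=0$ for $i\in\mathcal I$, and $b_i>0$ otherwise. The cone $K=\{y\mid\langle A_i,y\rangle\le0,\ i\in\mathcal I\}$ and its polar $K^\circ$, which is generated by the active rows, are both pointed and full-dimensional.

*Step 1: the objective.* Choose a basis of $\mathbb R^m$ among the active rows that generate extreme rays of $K^\circ$. Expand another active row in this basis, and let $A_j$ be a basis vector with nonzero coefficient. Then the rows indexed by $\mathcal I'=\mathcal I\setminus\{j\}$ span $\mathbb R^m$. The ray of $A_j$ is an exposed face of $K^\circ$ and contains no other active row. Perturbing a vector that exposes it, we find $d$ such that the numbers $\delta_i=\langle A_i,d\rangle$ satisfy

$$\delta_j<0,\qquad\delta_i>0\quad\text{for } i\in\mathcal I'. \tag{22}$$

If $r>1$, put $\kappa=r/(r-1)$. For $h\in\operatorname{int}K$ and $i\in\mathcal I'$, define

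$$V_i(d,h)=\begin{cases}\delta_i^{\kappa}\,(-\langle A_i,h\rangle)^{-\kappa-1}&\text{if } r>1,\\ -\langle A_i,h\rangle-2\delta_i&\text{if } r=p=1,\end{cases}\qquad\quad g(d,h)=\sum_{i\in\mathcal I'}V_i(d,h)A_i .$$

The pairs $(d,h)$ that satisfy (22), $h\in\operatorname{int}K$ and $V_i(d,h)>0$ for $i\in\mathcal I'$ form a nonempty open set. Since the rows in $\mathcal I'$ span $\mathbb R^m$, on this set $g(d,h)\in\operatorname{int}K^\circ$ and the Jacobian of $g$ with respect to $h$ is definite. Hence the corresponding pairs $(d,g(d,h))$ form an open set $U$. For $(d,g)\in U$ and any symmetric positive definite $J$, let

$$f(x,y)=\langle Jd+g,y\rangle-\langle d,x\rangle. \tag{23}$$

*Step 2: KKT points of the subproblems.* Let $g=g(d,h)$. Given $\rho,y,z,w$, put $x=Jy+A^Tz+d/\rho$. Then $u=\rho L=-d$, so $\nabla_xP_\rho=0$. With $v=\rho(Ay-b+w)$ and $\xi_i$ as in Section 2, the remaining KKT conditions are

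$$A^Tv=-g,\qquad 0\le\xi_iw_i-\delta_i\perp z_i\ge0,\qquad 0\le v_i+\xi_iz_i\perp w_i\ge0. \tag{24}$$

Suppose first that $r=p=1$, so $\xi_i=\rho/2$. Take $y=h/\rho$. For $i\in\mathcal I'$, take $w_i=2\delta_i/\rho$ and $z_i=2V_i(d,h)/\rho$, which gives $v_i=-V_i(d,h)$. For the other indices, take $z_i=0$ and $w_i=b_i-\langle A_i,y\rangle$, which gives $v_i=0$. Then (24) holds for large $\rho$.

Suppose now that $r>1$. Let $\mathcal P=\{i\mid\delta_i>0\}$, so that $\mathcal P\cap\mathcal I=\mathcal I'$. Consider the system

$$\delta_iV_i=|\omega_i|^{\kappa+1}\quad(i\in\mathcal P),\qquad\sum_{i\in\mathcal P}V_iA_i=g \tag{25}$$

in the unknowns $(\tilde h,V)$, with parameters $\varepsilon,\sigma$, where

$$\omega_i=\frac{\delta_i}{-\langle A_i,\tilde h\rangle-\sigma V_i}\quad(i\in\mathcal I'),\qquad \omega_i=\frac{\varepsilon\delta_i}{b_i-\varepsilon\langle A_i,\tilde h\rangle-\varepsilon\sigma V_i}\quad(i\in\mathcal P\setminus\mathcal I').$$

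For $\varepsilon=\sigma=0$, the first equations say that $V_i=V_i(d,\tilde h)$ on $\mathcal I'$ and $V_i=0$ elsewhere. The last one then reads $g(d,\tilde h)=g$. So $\tilde h=h$ gives a solution with nonsingular Jacobian. By the implicit function theorem, it extends continuously to small $(\varepsilon,\sigma)$.

Along this solution, $\Theta(\varepsilon,\sigma)=\sum_{i\in\mathcal P}|\omega_i|^\kappa$ is continuous and positive. For each small $\varepsilon>0$, the intermediate value theorem gives $\sigma>0$ such that

$$\sigma=\frac{pr}2\,\varepsilon^{2pr-2}\,\Theta(\varepsilon,\sigma)^{p-1}, \tag{26}$$

and $\sigma\to0$ as $\varepsilon\to0$. Put $\rho=1/(\varepsilon\sigma)$ and $y=\varepsilon\tilde h$. For $i\in\mathcal P$ we have $\omega_i>0$, and we put

$$w_i=\varepsilon\delta_i/\omega_i=b_i-\langle A_i,y\rangle-V_i/\rho,\qquad z_i=w_iV_i/\delta_i .$$

For $i\notin\mathcal P$, put $z_i=0$ and $w_i=b_i-\langle A_i,y\rangle>0$.

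If $i\notin\mathcal P$, then $v_i=\xi_i=0$ and $\delta_i\le0$, so the complementarity conditions in (24) hold. If $i\in\mathcal P$, then $v_i=-V_i$ and $w_iz_i=\varepsilon^2\omega_i^{\kappa-1}$. Since $(\kappa-1)r=\kappa$ and $(\kappa-1)(r-1)=1$, we get $\theta=\varepsilon^{2r}\Theta$ and, by (26),

$$\xi_i=\frac{pr}2\rho\,\varepsilon^{2pr-2}\Theta^{p-1}\omega_i=\frac{\omega_i}\varepsilon=\frac{\delta_i}{w_i}.$$

Thus $\xi_iw_i=\delta_i$ and $\xi_iz_i=-v_i$. Finally, $A^Tv=-g$ by (25). This proves (24).

In both cases $\rho\to\infty$, and $(x,y,z,w)$ tends to the feasible point $(0,0,0,b)$.

*Step 3: the matrix $J$.* Fix $(d,g)\in U$. By (22), adding a small positive multiple of $g$ to $A_j$ produces $e\in\operatorname{int}K^\circ$ with $\langle e,d\rangle<0$. For a face $E\ne\{0\}$ of $K$, let the columns of $Q$ be an orthonormal basis of its span, and put $G_E(J)=Q(Q^TJQ)^{-1}Q^T$. Put $G_{\{0\}}(J)=0$.

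Let $c=g-e$ and $J_\mu=I+\mu cc^T$. We claim that, for large $\mu$,

$$\langle e,G_E(J_\mu)g\rangle>0\quad\text{for every face } E\ne\{0\}. \tag{27}$$

Both $\langle e,\cdot\rangle$ and $\langle g,\cdot\rangle$ are negative on $E\setminus\{0\}$. So, if $Q^Te$ and $Q^Tg$ are linearly dependent, they are nonzero positive multiples of each other, and (27) holds for all $\mu\ge0$. If they are independent, observe that $G_E(J_\mu)$ converges, as $\mu\to\infty$, to the orthogonal projector $W$ onto $\operatorname{span}E\cap c^\perp$. We have $We=Wg$, and this vector is nonzero because $Q^Tg$ is not a multiple of $Q^Tc$. So the left side of (27) tends to $\|Wg\|^2>0$. There are finitely many faces, and the claim follows.

Fix such a $\mu$ and let $J=\tau J_\mu$. The vectors $\eta_E=-d+G_E(J)(Jd+g)$ satisfy

$$\langle e,\eta_E\rangle=-\langle e,d\rangle+\langle e,G_E(J_\mu)J_\mu d\rangle+\tau^{-1}\langle e,G_E(J_\mu)g\rangle .$$

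By (27) and $\langle e,d\rangle<0$, we can fix $\tau>0$ so small that

$$\langle e,\eta_E\rangle>0\quad\text{for every face } E, \text{ including } \{0\}. \tag{28}$$

For $x$ near $0$, the point $Y(x)$ lies in the relative interior of some face $E$ of $K$, and $x-JY(x)$ is orthogonal to $E$. Hence $Y(x)=G_E(J)x$ and $\varphi(x)=\langle\eta_E,x\rangle$. Thus $\varphi$ is locally a continuous selection of these linear functions, and $\partial\varphi(0)\subset\operatorname{conv}\{\eta_E\}$. By (28), $0\notin\partial\varphi(0)$.

With $J$ and $e$ fixed, (28) persists in a neighborhood of $(d,g)$ in $U$. By (23), this neighborhood corresponds to an open set of linear objectives. $\square$

By (28), $\varphi$ decreases at a uniform rate along $-e$ in a whole neighborhood of $x^*$. Nevertheless, by Lemma 3, the limit is a C-stationary point of the MPEC.

Recall that a full-dimensional polytope in $\mathbb R^m$ is *simple* if each vertex lies on exactly $m$ facets. For instance, the unit ball of the $\ell_1$ norm is not simple when $m\ge3$. We can now classify the exponents.

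**Theorem 4.** *Let $C$ be a polytope with nonempty interior, described by one affine inequality per facet, and let $r,p\ge1$. The following statements are equivalent:*

*(a) For all $n$, $X$, $f$ and $F$ as in Section 1, with (A1) and (A2), every penalty limit has $x^*$ stationary for the leader.*

*(b) $C$ is simple, or $r=1<p$.*

*Proof.* If $r=1<p$, Theorem 1 applies. If $C$ is simple, the rows active at any point are among the $m$ independent rows active at some vertex, so Theorem 2 applies. In every other case, Theorem 3 contradicts (a). $\square$

Theorem 3 concerns KKT points of (6), which may be saddle points. The last theorem shows that computing local minimizers does not remove the difficulty. Consider

$$X=\{0\}\times[-1,1],\quad F=y-x,\quad s(y)=(y_1,\ y_2,\ y_1+y_2),\quad f=cx_2+y_1, \tag{29}$$

with $c>0$. The third constraint is redundant, and $\varphi(x)=cx_2+\min\{x_1,0\}$. The only point that is stationary for the leader is the solution $(0,-1)$. So, for $r=1<p$, every penalty limit solves the problem.

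**Theorem 5.** *Let $r>1$ and $p\ge1$. If $c>0$ is small enough then, for the data (29) and all large $\rho$, problem (6) has a local minimizer $\zeta_\rho$, and $\zeta_\rho\to0$ as $\rho\to\infty$.*

*Proof.* The bounds $|x_2|\le1$ are inactive near the origin, so we remove them, and $\Omega$ becomes a cone. With $\varepsilon=\rho^{-1/(2pr-1)}$,

$$\varepsilon^{-1}P_\rho(\varepsilon\zeta)=cx_2+\phi(\zeta)+\frac{\rho\varepsilon}2\big(\|L\|^2+\|s(y)+w\|^2\big),\qquad \phi(\zeta)=y_1+\tfrac12\theta^p, \tag{30}$$

and $\rho\varepsilon\to\infty$. On the set $Z=\{\zeta\in\Omega\mid L=0,\ s(y)+w=0\}$ we have

$$w_1=-y_1=z_1+z_3,\qquad w_2=z_2+z_3-x_2,\qquad w_3=w_1+w_2 .$$

Therefore $\theta\ge w_1^r(z_1^r+z_3^r)\ge2^{1-r}w_1^{2r}$ on $Z$, and

$$\phi\ge-w_1+\tfrac12\big(2^{1-r}w_1^{2r}\big)^p\ge\phi_0. \tag{31}$$

Here $\phi_0$ is the minimum of the middle expression over $w_1\ge0$, attained at a unique point $\bar w>0$. Since $r>1$, the equality $\phi=\phi_0$ forces $z_1=z_3=\bar w/2$ and $w_2=0$, and hence $x_2\ge\bar w/2$. It does hold at the point $\bar\zeta\in Z$ given by $z_1=z_3=x_2=\bar w/2$ and $z_2=0$.

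Let $Z'=\{\zeta\in Z\mid0\le x_2\le\bar w\}$. The sublevel sets of $\phi$ on $Z'$ are compact. Indeed, by (31), an upper bound on $\phi$ bounds $w_1$, and hence $z_1$, $z_3$ and $\theta$. Then $w_2z_2$ and $w_2-z_2$ are bounded, and so are $w_2$ and $z_2$. In particular, there is $\Delta>0$ such that $\phi\ge\phi_0+\Delta$ at all points of $Z$ with $x_2=0$.

Let $0<c<2\Delta/\bar w$. The function $cx_2+\phi$ equals $\phi_0+c\bar w/2$ at $\bar\zeta$, and is strictly larger at the points of $Z'$ with $x_2=0$ or $x_2=\bar w$. So its minimizers on $Z'$ form a nonempty compact set $\mathcal M$, on which $0<x_2<\bar w$ and $\|\zeta\|<R$ for some $R$.

Minimize (30) over the compact set $\{\zeta\in\Omega\mid0\le x_2\le\bar w,\ \|\zeta\|\le R\}$. Comparison with a point of $\mathcal M$ shows that, as $\rho\varepsilon\to\infty$, all cluster points of the minimizers lie in $\mathcal M$. Hence, for large $\rho$, the added constraints are inactive, and the minimizers are local minimizers of (30) on $\Omega$. Multiplied by $\varepsilon$, they are local minimizers of (6) that tend to $0$. $\square$

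The factor $2^{1-r}$ in (31) explains the example. When $r>1$, the penalty decreases if a multiplier is shared between two dependent constraints. The subproblem then favors values of $x$ that allow this sharing, although it has no meaning for the leader.

## 4 Conclusions

The reformulations (5) with $p+r>2$ are equally good for finding feasible points, but not for optimization. Under (A1) and (A2), the aggregated term $\langle w,z\rangle^p$ with $p>1$ leads to Clarke stationary points of the leader's problem for every fixed polyhedron, whichever affine constraints describe it. The same is true for convex constraints that satisfy (Q). Every other choice of exponents loses this guarantee on every nonsimple polytope. So, when the follower may be degenerate, there is a theoretical reason to give a penalty method the single equation $\langle w,z\rangle=0$ instead of the $q$ equations $w_iz_i=0$.

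Clarke stationarity does not exclude all descent directions, and we have not studied what second-order conditions on (6) would add. We have also left open the corresponding classification for other measures of complementarity, such as those based on the Fischer-Burmeister function.

## References

[1] L. Adam, R. Henrion and J. Outrata [2018], On M-stationarity conditions in MPECs and the associated qualification conditions, *Mathematical Programming* 168, pp. 229-259.

[2] R. Andreani, A. Friedlander and J. M. Martínez [1997], On the solution of finite-dimensional variational inequalities using smooth optimization with simple bounds, *Journal of Optimization Theory and Applications* 94, pp. 635-657.

[3] R. Andreani, G. Haeser, L. D. Secchin and P. J. S. Silva [2019], New sequential optimality conditions for mathematical programs with complementarity constraints and algorithmic consequences, *SIAM Journal on Optimization* 29, pp. 3201-3230.

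[4] R. Andreani and J. M. Martínez [2001], On the solution of mathematical programming problems with equilibrium constraints, *Mathematical Methods of Operations Research* 54, pp. 345-358. Updated version, 2008.

[5] R. Andreani, J. M. Martínez and M. L. Schuverdt [2005], On the relation between constant positive linear dependence condition and quasinormality constraint qualification, *Journal of Optimization Theory and Applications* 125, pp. 473-483.

[6] arXiv:2612.13051 [2026], Clarke stationarity for optimistic and pessimistic bilevel optimization with nonunique lower solutions, preprint.

[7] X. Bai, S. Zeng and J. Zhang [2026], Limiting stationarity of regularized gap-function reformulations for bilevel optimization with unbounded multipliers, arXiv:2607.17772.

[8] F. H. Clarke [1983], *Optimization and Nonsmooth Analysis*, Wiley, New York.

[9] S. Dempe and J. Dutta [2012], Is bilevel programming a special case of a mathematical program with complementarity constraints?, *Mathematical Programming* 131, pp. 37-48.

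[10] A. L. Dontchev and R. T. Rockafellar [2001], Ample parameterization of variational inclusions, *SIAM Journal on Optimization* 12, pp. 170-187.

[11] F. Facchinei, H. Jiang and L. Qi [1999], A smoothing method for mathematical programs with equilibrium constraints, *Mathematical Programming* 85, pp. 107-134.

[12] H. Gfrerer and J. J. Ye [2017], New constraint qualifications for mathematical programs with equilibrium constraints via variational analysis, *SIAM Journal on Optimization* 27, pp. 842-865.

[13] X. M. Hu and D. Ralph [2004], Convergence of a penalty method for mathematical programming with complementarity constraints, *Journal of Optimization Theory and Applications* 123, pp. 365-390.

[14] A. F. Izmailov, M. V. Solodov and E. I. Uskov [2012], Global convergence of augmented Lagrangian methods applied to optimization problems with degenerate constraints, including problems with complementarity constraints, *SIAM Journal on Optimization* 22, pp. 1579-1606.

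[15] D. Klatte and B. Kummer [2002], *Nonsmooth Equations in Optimization*, Kluwer, Dordrecht.

[16] G. Kornowski, S. Padmanabhan, K. Wang, Z. Zhang and S. Sra [2024], First-order methods for linearly constrained bilevel optimization, arXiv:2406.12771.

[17] J. Kwon, D. Kwon, S. Wright and R. Nowak [2023], On penalty methods for nonconvex bilevel optimization and first-order stochastic approximation, arXiv:2309.01753.

[18] P. Marcotte and D. L. Zhu [1996], Exact and inexact penalty methods for the generalized bilevel programming problem, *Mathematical Programming* 74, pp. 141-157.

[19] L. Minchenko and A. Tarakanov [2011], On error bounds for quasinormal programs, *Journal of Optimization Theory and Applications* 148, pp. 571-579.

[20] J. J. Moré [1996], Global methods for nonlinear complementarity problems, *Mathematics of Operations Research* 21, pp. 589-614.

[21] J. Outrata, M. Kočvara and J. Zowe [1998], *Nonsmooth Approach to Optimization Problems with Equilibrium Constraints*, Kluwer, Dordrecht.

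[22] S. M. Robinson [1992], Normal maps induced by linear transformations, *Mathematics of Operations Research* 17, pp. 691-714.

[23] H. Scheel and S. Scholtes [2000], Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity, *Mathematics of Operations Research* 25, pp. 1-22.
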